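\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{\Pr}}

\begin{document}

\title[A short proof for maxima of linear processes]
{A short proof of the $M_{1}$ limit theorem for maxima of heavy-tailed linear processes with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, direct proof of Krizmani\'{c}'s theorem on the Skorohod $M_{1}$ convergence of partial maxima of linear processes. The innovations are i.i.d.~with balanced regularly varying tails of index $\alpha>0$. The random coefficients are independent of them and satisfy $\sum_{j}|C_{j}|^{\delta}<\infty$ a.s.~for some $\delta<\alpha$, $0<\delta \leq 1$, which covers every case of the original theorem. The proof rests on one application of Markov's inequality, and uses neither point process convergence nor approximation by processes of finite order.
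\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $(X_{i})$ be a strictly stationary sequence. A basic question of extreme value theory is whether, for suitable constants $a_{n}>0$, the processes
$$ M_{n}(\,\cdot\,) = \frac{1}{a_{n}} \bigvee_{i=1}^{\floor{n\,\cdot}} X_{i}$$
converge in distribution. For i.i.d.~variables with a regularly varying right tail, Lamperti~\cite{La64} proved convergence to an extremal process in the Skorohod $J_{1}$ topology. Under dependence, a cluster of large values can produce several jumps of $M_{n}$ that merge into one in the limit. The $M_{1}$ topology allows for this, and it was used for regularly varying time series by Krizmani\'{c}~\cite{Kr14} and by Basrak and Tafro~\cite{BaTa16}.

For heavy-tailed linear processes $X_{i}=\sum_{j \geq 0}C_{j}Z_{i-j}$ with deterministic coefficients, the description of extremes goes back to Rootz\'{e}n~\cite{Ro78} and to Davis and Resnick~\cite{DaRe85} (see also Resnick~\cite{Re87}, Proposition 4.28). Krizmani\'{c}~\cite{Kr20} proved $M_{1}$ convergence of $M_{n}$ for i.i.d.~regularly varying innovations and random coefficients independent of them. His Theorem 3.3 treats finite order, and his Theorem 3.4 treats infinite order under moment conditions on the coefficients. The argument has three stages. A process $W_{n}$ of weighted maxima of the innovations is shown to converge by point process methods. In finite order, the graphs of $M_{n}$ and $W_{n}$ are then compared through a long case analysis. Finally the order is sent to infinity, with different estimates for $\alpha<1$, $\alpha=1$ and $\alpha>1$, where $\alpha$ is the tail index. The later multivariate and non-stationary results of Krizmani\'{c}~\cite{Kr22, Kr26} also rely on point process convergence.

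A second route is indicated in Remark 3.3 of~\cite{Kr20}: condition on the coefficients and quote the deterministic theorem. This transfers the work to the proof of Davis and Resnick, which requires a point process limit in finite order, a passage to infinite order, and the tail asymptotics for infinite series due to Cline~\cite{Cl83}.

Here we prove both theorems of~\cite{Kr20} at once, without using any of these results. Among the terms of $X_{i}$ that involve $Z_{1},\ldots,Z_{i}$, we delete the one of largest modulus. We show that what remains is negligible on the scale $a_{n}$, uniformly in $i \leq n$. The reason is that a large innovation with positive index survives the deletion only if the \emph{other} terms are large too, and that event is independent of the innovation and has vanishing probability. A single moment estimate therefore deals with neighbouring large innovations, the infinite tail of the series and the innovations before time $1$, for all $\alpha>0$. It follows in a few lines that $M_{n}(t)-W_{n}(t) \to 0$ in probability for each fixed $t$. Since the paths are monotone, fixed times are all that is needed.

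Several ingredients are borrowed. The process $W_{n}$ and the idea of conditioning appear in~\cite{Kr20}. The principle that one innovation is responsible for each extreme underlies~\cite{Ro78} and~\cite{DaRe85}. Splitting the innovations at a high level and bounding the large ones by Markov's inequality and Karamata's theorem is standard; see Tyran-Kami\'{n}ska~\cite{Ty10} and~\cite{Kr20}. The reduction to fixed times is a probabilistic form of Corollary 12.5.1 in Whitt~\cite{Whitt02}, and we include its proof. Our contribution is the deletion estimate, Proposition~\ref{p:trim}, and its use in place of the case analysis and the finite order approximation. Apart from elementary facts on weak convergence, the only result we quote is Karamata's theorem.

Section~\ref{S:Pre} contains the assumptions, the limiting process and the lemma on monotone processes. The limit theorem is proved in Section~\ref{S:FLT}.

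\section{Preliminaries}\label{S:Pre}

\emph{Linear processes}. We write $x^{+}=x \vee 0$ and $x^{-}=(-x) \vee 0$, and a maximum over the empty set is $0$. Throughout, the innovations $(Z_{i})_{i \in \mathbb{Z}}$ are i.i.d.~and satisfy
\begin{equation}\label{e:regvar}
 \Pr(|Z_{1}|>x)=x^{-\alpha}L(x), \qquad \lim_{x \to \infty}\frac{\Pr(Z_{1}>x)}{\Pr(|Z_{1}|>x)}=p,
\end{equation}
with $\alpha>0$, $L$ slowly varying and $p \in [0,1]$. Put $r=1-p$, and choose $a_{n}>0$ with $n\Pr(|Z_{1}|>a_{n}) \to 1$. Then $a_{n} \to \infty$, and for every $x>0$
\begin{equation}\label{e:tails}
 n\Pr(Z_{1}>a_{n}x) \to px^{-\alpha}, \qquad n\Pr(Z_{1}<-a_{n}x) \to rx^{-\alpha}.
\end{equation}
We use Karamata's theorem (Bingham et al.~\cite{BiGoTe89}, Proposition 1.5.10) in the following form: if $0<\delta<\alpha$, then $\E|Z_{1}|^{\delta}<\infty$ and
\begin{equation}\label{e:karamata}
 \lim_{u \to \infty}\frac{\E\big(|Z_{1}|^{\delta}1_{\{|Z_{1}|>u\}}\big)}{u^{\delta}\Pr(|Z_{1}|>u)} = \frac{\alpha}{\alpha-\delta}.
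\end{equation}

The sequence of coefficients $(C_{j})_{j \geq 0}$ is independent of $(Z_{i})$, and we assume that
\begin{equation}\label{e:sum}
 \sum_{j=0}^{\infty}|C_{j}|^{\delta}<\infty \quad \textrm{a.s.} \qquad \textrm{for some} \ \delta<\alpha,\ 0<\delta \leq 1.
\end{equation}
The linear process is
\begin{equation}\label{e:MA}
 X_{i}=\sum_{j=0}^{\infty}C_{j}Z_{i-j}, \qquad i \in \mathbb{Z}.
\end{equation}
This series converges absolutely a.s. Indeed, $x \mapsto x^{\delta}$ is subadditive on $[0,\infty)$, so the conditional expectation of $(\sum_{j}|C_{j}Z_{i-j}|)^{\delta}$ given the coefficients is at most $\E|Z_{1}|^{\delta}\sum_{j}|C_{j}|^{\delta}$. Condition (\ref{e:sum}) also gives $\sum_{j}|C_{j}|<\infty$ a.s. In particular $C_{j} \to 0$, and the maxima
$$ C_{+}=\max_{j \geq 0}C_{j}^{+}, \qquad C_{-}=\max_{j \geq 0}C_{j}^{-}$$
are a.s.~attained.

\emph{Extremal processes}. Let $(\tau_{i},\zeta_{i})$ be the points of a Poisson process on $(0,1] \times (\mathbb{R}\setminus\{0\})$ with intensity $\mathrm{Leb} \times \mu$, where $\mu(x,\infty)=px^{-\alpha}$ and $\mu(-\infty,-x)=rx^{-\alpha}$ for $x>0$. Then
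$$ W^{(1)}(t)=\bigvee_{\tau_{i} \leq t}\zeta_{i}^{+} \qquad \textrm{and} \qquad W^{(2)}(t)=\bigvee_{\tau_{i} \leq t}\zeta_{i}^{-}$$
are independent extremal processes with exponent measures $p\alpha x^{-\alpha-1}\,\mathrm{d}x$ and $r\alpha x^{-\alpha-1}\,\mathrm{d}x$ on $(0,\infty)$. One of them vanishes when $pr=0$. As in~\cite{Kr20}, the limiting process is
\begin{equation}\label{e:limit}
 M(t)=C^{(1)}W^{(1)}(t) \vee C^{(2)}W^{(2)}(t), \qquad t \in [0,1],
\end{equation}
where $(C^{(1)},C^{(2)})$ is a copy of $(C_{+},C_{-})$ independent of the Poisson process.

\emph{The Skorohod $M_{1}$ topology}. Let $D_{\uparrow}[0,1]$ be the set of non-decreasing real c\`{a}dl\`{a}g functions on $[0,1]$. The completed graph of $x \in D_{\uparrow}[0,1]$ is the curve
$$ \Gamma_{x}=\{(t,z) : 0 \leq t \leq 1,\ x(t-) \leq z \leq x(t)\},$$
where $x(0-)=x(0)$. A parametric representation of $x$ is a continuous map of $[0,1]$ onto $\Gamma_{x}$ whose two coordinates are non-decreasing. The metric $d_{M_{1}}(x,y)$ is the infimum of the uniform distances between parametric representations of $x$ and of $y$, with the maximum norm on $\mathbb{R}^{2}$ (Whitt~\cite{Whitt02}, Section 12.3).

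\begin{lem}\label{l:monotone}
Let $Y_{n}$ and $Y$ be processes with paths in $D_{\uparrow}[0,1]$. If all finite-dimensional distributions of $Y_{n}$ converge to those of $Y$, then $Y_{n} \dto Y$ in $(D_{\uparrow}[0,1],d_{M_{1}})$.
\end{lem}

\begin{proof}
For $N \in \mathbb{N}$ put $x^{[N]}(t)=x(\floor{Nt}/N)$. For $x,y \in D_{\uparrow}[0,1]$ we have
\begin{equation}\label{e:grid}
 d_{M_{1}}(x,x^{[N]}) \leq \frac{1}{N}, \qquad d_{M_{1}}(x^{[N]},y^{[N]}) \leq \bigvee_{l=0}^{N}|x(l/N)-y(l/N)|.
\end{equation}
For the first bound, let $s<t$ be consecutive multiples of $1/N$. Both graphs lead from $(s,x(s))$ to $(t,x(t))$. Wait at the initial point on $\Gamma_{x}$ while crossing the horizontal edge of $\Gamma_{x^{[N]}}$. Then traverse this arc of $\Gamma_{x}$ while climbing the vertical edge of $\Gamma_{x^{[N]}}$ at the same height. The heights always agree, and both time coordinates stay in $[s,t]$. For the second bound, traverse corresponding edges of the two staircases simultaneously, each at constant speed.

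By (\ref{e:grid}), $Y^{[N]}$ is a continuous function of $(Y(l/N))_{0 \leq l \leq N}$, and $Y=\lim_{N}Y^{[N]}$ is Borel measurable. The same holds for $Y_{n}$. Hence $Y_{n}^{[N]} \dto Y^{[N]}$ for each $N$, and for every bounded $1$-Lipschitz function $f$ on $D_{\uparrow}[0,1]$ the first bound gives
$$ \limsup_{n \to \infty}|\E f(Y_{n})-\E f(Y)| \leq \frac{2}{N}.$$
Let $N \to \infty$, and recall that such functions determine weak convergence.
\end{proof}

\section{Functional limit theorem}\label{S:FLT}

Put $g(z)=C_{+}z^{+} \vee C_{-}z^{-}$ for $z \in \mathbb{R}$, and define
\begin{equation}\label{e:Mn}
 M_{n}(t)=\frac{1}{a_{n}}\bigvee_{i=1}^{\floor{nt} \vee 1}X_{i}, \qquad W_{n}(t)=\frac{1}{a_{n}}\bigvee_{k=1}^{\floor{nt}}g(Z_{k}), \qquad t \in [0,1].
\end{equation}
Two propositions prepare the theorem. The first is the classical computation for independent variables.

\begin{prop}\label{p:iid}
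Under $(\ref{e:regvar})$ and $(\ref{e:sum})$, all finite-dimensional distributions of $W_{n}$ converge to those of $M$.
\end{prop}

\begin{proof}
For $0 \leq s<t \leq 1$ we have
$$ \frac{1}{a_{n}}\Big(\bigvee_{ns<k \leq nt}Z_{k}^{+},\ \bigvee_{ns<k \leq nt}Z_{k}^{-}\Big) \dto \Big(\bigvee_{s<\tau_{i} \leq t}\zeta_{i}^{+},\ \bigvee_{s<\tau_{i} \leq t}\zeta_{i}^{-}\Big).$$
Indeed, these pairs are non-negative, and by (\ref{e:tails}) their distribution functions at $x,y>0$ satisfy
$$ \big[1-\Pr(Z_{1}>a_{n}x)-\Pr(Z_{1}<-a_{n}y)\big]^{\floor{nt}-\floor{ns}} \to e^{-(t-s)(px^{-\alpha}+ry^{-\alpha})}.$$
Take $0=t_{0}<t_{1}<\dots<t_{d} \leq 1$. The pair $(C_{+},C_{-})$ and the $d$ pairs belonging to the intervals $(t_{l-1},t_{l}]$ are independent, and so are their counterparts in the limit. These $d+1$ pairs therefore converge jointly. The vector $(W_{n}(t_{l}))_{0 \leq l \leq d}$ is obtained from them by products and maxima, and the same continuous operations applied to the limit give $(M(t_{l}))_{0 \leq l \leq d}$.
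\end{proof}

The second proposition is the main step. Suppose that the coefficients are constants $c_{j}$. For $i \geq 1$ let $J_{i}$ be the first index at which $|c_{j}Z_{i-j}|$ attains its maximum over $0 \leq j<i$, and set
$$ R_{i}=\sum_{j \geq 0,\ j \neq J_{i}}|c_{j}Z_{i-j}|, \qquad \rho_{n}=\bigvee_{i=1}^{n}R_{i}.$$
Thus
\begin{equation}\label{e:oneterm}
 |X_{i}-c_{J_{i}}Z_{i-J_{i}}| \leq \rho_{n} \quad \textrm{and} \quad 1 \leq i-J_{i} \leq i \qquad \textrm{for} \ i=1,\ldots,n.
\end{equation}

\begin{prop}\label{p:trim}
If $(\ref{e:regvar})$ holds and the constants $c_{j}$ satisfy $(\ref{e:sum})$, then $\rho_{n}/a_{n} \pto 0$ as $n \to \infty$.
\end{prop}

\begin{proof}
Fix $\epsilon>0$, and write $u=\epsilon a_{n}$ and $K=\sum_{j}|c_{j}|$. Let $A_{ij}$ be the sure event if $j \geq i$, and let
$$ A_{ij}=\Big\{\sum_{l \geq 0,\ l \neq j}|c_{l}Z_{i-l}| \geq u|c_{j}|\Big\} \qquad \textrm{if} \ 0 \leq j<i.$$
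The event $A_{ij}$ is independent of $Z_{i-j}$. With $S=\sum_{l \geq 0}|c_{l}Z_{-l}|$, which is a.s.~finite, stationarity gives
$$ \Pr(A_{ij}) \leq 1_{\{i \leq j\}}+\Pr(S \geq u|c_{j}|).$$
If $j \neq J_{i}$ and $|Z_{i-j}|>u$, then $A_{ij}$ occurs, because for $j<i$ the sum defining it contains the term $|c_{J_{i}}Z_{i-J_{i}}| \geq |c_{j}Z_{i-j}| \geq u|c_{j}|$. The terms of $R_{i}$ with $|Z_{i-j}| \leq u$ add up to at most $Ku$. Hence
$$ R_{i} \leq Ku+T_{i}, \qquad \textrm{where} \quad T_{i}=\sum_{j=0}^{\infty}|c_{j}Z_{i-j}|\,1_{\{|Z_{i-j}|>u\}}1_{A_{ij}}.$$
Markov's inequality, the subadditivity of $x \mapsto x^{\delta}$ and independence now yield
\begin{align*}
 \Pr\big(\rho_{n}>(K+1)\epsilon a_{n}\big) &\leq \sum_{i=1}^{n}\Pr(T_{i}>u) \leq \frac{1}{u^{\delta}}\sum_{i=1}^{n}\E T_{i}^{\delta}\\
 &\leq \frac{n\E\big(|Z_{1}|^{\delta}1_{\{|Z_{1}|>u\}}\big)}{u^{\delta}}\,\sum_{j=0}^{\infty}|c_{j}|^{\delta}\Big[\frac{j \wedge n}{n}+\Pr(S \geq u|c_{j}|)\Big].
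\end{align*}
By (\ref{e:tails}) and (\ref{e:karamata}), the factor in front of the series tends to $\epsilon^{-\alpha}\alpha/(\alpha-\delta)$. The $j$th term of the series is at most $2|c_{j}|^{\delta}$. It tends to $0$, since either $c_{j}=0$ or $u|c_{j}| \to \infty$. By dominated convergence the series tends to $0$, and as $\epsilon$ was arbitrary the proposition follows.
\end{proof}

\begin{thm}\label{t:FLT}
Let $(Z_{i})_{i \in \mathbb{Z}}$ be i.i.d.~and satisfy $(\ref{e:regvar})$ with $\alpha>0$, and let $(C_{j})_{j \geq 0}$ be independent of $(Z_{i})$ and satisfy $(\ref{e:sum})$. Then the partial maxima $M_{n}$ of the linear process $(\ref{e:MA})$, defined in $(\ref{e:Mn})$, satisfy
$$ M_{n}(\,\cdot\,) \dto M(\,\cdot\,) \qquad \textrm{as} \ n \to \infty$$
in $(D_{\uparrow}[0,1],d_{M_{1}})$, where $M$ is the process $(\ref{e:limit})$.
\end{thm}

\begin{proof}
It is enough to prove that
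\begin{equation}\label{e:fixed}
 M_{n}(t)-W_{n}(t) \pto 0 \qquad \textrm{for each} \ t \in [0,1].
\end{equation}
Indeed, the finite-dimensional distributions of $M_{n}$ then converge to those of $M$ by Proposition~\ref{p:iid} and Slutsky's theorem, and Lemma~\ref{l:monotone} applies.

In proving (\ref{e:fixed}) we may take the coefficients to be constants $c_{j}$ satisfying (\ref{e:sum}). The general case follows by conditioning on $(C_{j})$, which leaves the law of $(Z_{i})$ unchanged, and applying bounded convergence to the conditional probabilities. Since $M_{n}(0)-W_{n}(0)=X_{1}/a_{n} \to 0$, we may also assume that $t>0$ and $m=\floor{nt} \geq 1$.

Fix $q \in \mathbb{N}$ such that the maxima defining $C_{+}$ and $C_{-}$ are attained at indices not exceeding $q$. Then $c_{j}z \leq g(z)$ for all $j$ and $z$, with equality for some $j \leq q$ whenever $g(z)>0$. Write
$$ U=\bigvee_{i=1}^{m}X_{i}=a_{n}M_{n}(t), \qquad V=\bigvee_{k=1}^{m}g(Z_{k})=a_{n}W_{n}(t).$$
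By (\ref{e:oneterm}) we have $X_{i} \leq g(Z_{i-J_{i}})+\rho_{n} \leq V+\rho_{n}$ for $1 \leq i \leq m$, and so $U \leq V+\rho_{n}$.

For the other direction, suppose that $1 \leq k \leq m-q$ and $g(Z_{k})>\rho_{n}$. Then $g(Z_{k})=c_{j}Z_{k}$ for some $j \leq q$, and this is a term of $X_{i}$ with $i=k+j \leq m$. It exceeds $R_{i}$, so it must be the deleted term, that is, $j=J_{i}$. Thus $g(Z_{k}) \leq X_{i}+\rho_{n}$ by (\ref{e:oneterm}). It follows that $g(Z_{k}) \leq U^{+}+\rho_{n}$ for every $1 \leq k \leq m-q$. Moreover $U^{+} \leq U+|X_{1}|$, because $U \geq X_{1}$. Adding the contribution of the last $q$ indices and combining the two directions, we obtain
$$ |U-V| \leq \rho_{n}+|X_{1}|+\sum_{k=m-q+1}^{m}g(Z_{k}).$$
Divide by $a_{n}$. The first term on the right then tends to $0$ in probability by Proposition~\ref{p:trim}. So do the other two, since $a_{n} \to \infty$ and each of them is a finite random variable whose law does not depend on $n$. This gives (\ref{e:fixed}).
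\end{proof}

\begin{rem}
Theorem~\ref{t:FLT} contains both limit theorems of Krizmani\'{c}~\cite{Kr20}. In his Theorem 3.3 there are finitely many coefficients, so (\ref{e:sum}) is automatic. In his Theorem 3.4 it is assumed that $\sum_{j}\E|C_{j}|^{\delta}<\infty$, with some $\delta \in (0,\alpha)$ if $\alpha \leq 1$ and with $\delta=1$ if $\alpha>1$. In either case (\ref{e:sum}) follows by Tonelli's theorem. For $\alpha<1$ he also assumes $\sum_{j}\E|C_{j}|^{\gamma}<\infty$ for some $\gamma \in (\alpha,1)$, which is not needed here.
\end{rem}

\begin{rem}
Condition (\ref{e:sum}) is the summability condition of Davis and Resnick~\cite{DaRe85}, imposed on almost every realization of the coefficients. It is strictly weaker than the moment conditions above. For example, let $\Theta$ be uniform on $(-1,1)$ and independent of $(Z_{i})$, and let $C_{j}=\Theta^{j}$, so that $X_{i}=\Theta X_{i-1}+Z_{i}$. Then $\sum_{j}\E|C_{j}|^{\beta}=\sum_{j}(1+j\beta)^{-1}=\infty$ for every $\beta>0$. Nevertheless (\ref{e:sum}) holds, and Theorem~\ref{t:FLT} applies with $(C_{+},C_{-})=(1,\Theta^{-})$.
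\end{rem}

\end{document}
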